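# Rolling Conformal Prediction Beyond Exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rolling conformal prediction (rolling-CP), due to Cheng, Liang and Barber, calibrates a model while it is trained on a data stream. Its coverage is at least $1-2\alpha$ if the stream is exchangeable. We remove this assumption. For every joint distribution and every training procedure, coverage is at least $1-2\alpha-C\varepsilon$. Here $C$ is a universal constant, and $\varepsilon$ is a per-observation distance from exchangeability that vanishes exactly for exchangeable data. As the sample size grows, the worst-case miscoverage converges to $\min\{1,\ \alpha+\varepsilon+\sqrt{\alpha^2+2\alpha\varepsilon}\}$.

This answers the question of those authors about time series. For stationary $\beta$-mixing streams, the same formula gives the exact worst case, with $\varepsilon$ the mixing coefficient at the lag between training and calibration. Without a delay, coverage can tend to zero on a 1-dependent stream. With lag $\tau$, the loss relative to $1-2\alpha$ is $O(\tau/n+\beta(\tau))$, with no stability condition. Finally, we characterize the nonatomic stationary ergodic streams on which the $1-2\alpha$ guarantee holds asymptotically for every training procedure.

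## 1 Introduction

Many models are trained in one pass over a stream of data. Conformal prediction (Vovk et al., 2005) usually requires either holding out part of this stream or refitting the model many times. Cheng, Liang and Barber (2026), henceforth CLB, showed that neither is needed. Their method uses each observation first for calibration and then for training. Their main theorem states that the resulting set $\mathcal C_n$ satisfies
$$
\mathbb P(Z_{n+1}\in\mathcal C_n)\ge 1-2\alpha \tag{1}
$$
for any training procedure, provided that $Z_1,\dots,Z_{n+1}$ are exchangeable.

Streams, however, are often dependent. This is a particular danger for rolling-CP, because the model that scores an observation has just been trained on its predecessor. In split conformal prediction, only a few calibration points lie next to the training data. In rolling-CP, all of them do. CLB leave open whether the method remains valid for time series or must be modified.

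We therefore ask: *how much coverage does rolling-CP retain on an arbitrary data stream, if nothing is assumed about training?* We give a finite-sample answer that contains (1) as a special case and is asymptotically exact.

### 1.1 Setting and background

Let $Z_1,\dots,Z_{n+1}$ take values in a standard Borel space $\mathcal Z$, with any joint distribution. Write $Z_{\le j}=(Z_1,\dots,Z_j)$, which is empty for $j\le0$. At time $i$ we have a measurable score function $s_i(\cdot)=s_i(\cdot\,;Z_{\le i-1})$, with large values indicating poor fit.

We say that the scores have *lags* $d_1,d_2,\ldots\ge1$ if $s_i$ depends on the data only through $Z_{\le i-d_i}$. The lags are deterministic, and "lag $d$" means $d_i\equiv d$. Lag 1 imposes no restriction and is the setting of CLB.

**Background: rolling conformal prediction.** For $\alpha\in(0,1)$, the rolling-CP set is
$$
\mathcal C_n=\Big\{z\in\mathcal Z:\ \sum_{i=1}^n\mathbf 1\{s_i(z)>s_i(Z_i)\}<(1-\alpha)(n+1)\Big\}.
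$$
For $I\subseteq[n]$, define
$$
N_I=\sum_{i\in I}\mathbf 1\{s_i(Z_i)\ge s_i(Z_{n+1})\},\qquad p_I=\frac{1+N_I}{|I|+1}.
$$
Then $Z_{n+1}\notin\mathcal C_n$ if and only if $p_{[n]}\le\alpha$.

### 1.2 A causal distance from exchangeability

We compare the stream with an exchangeable one and count the disagreements. The comparison must respect the order in which the data arrive.

**Definition 1** (Causal coupling). Let $I=\{i_1<\dots<i_m\}\subseteq[n]$. A *causal coupling* for $I$ consists of $\mathcal Z$-valued variables $W_1,\dots,W_{m+1}$ and a filtration $\mathcal G_0\subseteq\dots\subseteq\mathcal G_m$, defined jointly with the stream, such that for each $l\in[m]$:

1. $Z_{\le i_l-d_{i_l}}$ is $\mathcal G_{l-1}$-measurable, and $(Z_{i_l},W_l)$ is $\mathcal G_l$-measurable;
2. $W_l,\dots,W_{m+1}$ are exchangeable given $\mathcal G_{l-1}$.

Its *cost* is
$$
\mathbb P(Z_{n+1}\ne W_{m+1})+\frac1{m+1}\sum_{l=1}^m\mathbb P(Z_{i_l}\ne W_l).
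$$
We write $\varepsilon(I)$ for the infimum of the cost.

If the data are exchangeable, taking $W_l=Z_l$ and $\mathcal G_l=\sigma(Z_{\le l})$ shows that $\varepsilon([n])=0$. Conversely, if $\varepsilon([n])=0$, the law of the data is a total variation limit of exchangeable laws, and so is exchangeable.

The calibration errors in the cost are *averaged*. Thus $\varepsilon([n])$ can be small even when the joint law is far from every exchangeable law in total variation.

**Organization and preview of main results.** Sections 1.3 and 1.4 give examples and discuss earlier work. Section 2 shows that, for every stream,
$$
\mathbb P(Z_{n+1}\in\mathcal C_n)\ge1-2\alpha-C\varepsilon([n]),
$$
and identifies the exact asymptotic worst case. Section 3 treats time series, and Section 4 lists open questions. The longer proofs are in the Appendix.

### 1.3 Examples of nonexchangeable training settings

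**Example 1** (An adaptively contaminated stream). Let $W_1,\dots,W_{n+1}$ be exchangeable. At each time $i\le n$, an adversary who has seen $W_1,\dots,W_i$ may replace $W_i$ by any value. The replacement enters both calibration and all later training, and the test point is left alone. Then $\varepsilon([n])$ is at most the expected fraction of replaced points.

**Example 2** (Delayed and minibatch updates on a time series). Suppose each observation is scored on arrival, but then waits $d-1$ further steps before it is used for training. The scores have lag $d$. If instead the model is updated after every $B$ observations, the lags cycle through $1,\dots,B$. Neither scheme sets data aside permanently. Section 3 bounds the coverage of both.

### 1.4 Related work

The closest work is CLB. Besides (1), they prove a bound for *independent* observations $Z_i\sim P_i$, with coverage loss $\frac2n\sum_i d_{\rm TV}(P_i,P_{n+1})$ (their Appendix C.1). Our proof starts from their pigeonhole argument and their sequential rule for selecting comparisons (Appendices A.2 and D.1). The new task is to control errors that are correlated with this selection. Like CLB, and like Gasparin (2026) for the jackknife+, we use the p\*-values of Wang (2024).

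Other conformal methods have been studied without exchangeability by Barber et al. (2023). For split conformal prediction on mixing data, see Oliveira et al. (2024) and Barber and Pananjady (2025). These split conformal results concern one score function, which stays fixed during calibration. Jiang et al. (2026) show that the jackknife can fail on time series, and repair it, under a stability condition, by leaving out a window of observations. Our lag plays the role of their window, but we need no stability.

Several tools come from other areas. Definition 1 adapts Ornstein's $\bar d$-distance and causal transport (Backhoff et al., 2017). Interleaved subsequences and delays are used for online learning from mixing data by Agarwal and Duchi (2013) and Abélès et al. (2024). The coupling in Section 3 follows Berbee (1979). Coupling a whole subsequence at once, as in the blocking method (Yu, 1994), would cost about $(n/\tau)\beta(\tau)$. Our main theorem removes the factor $n/\tau$.

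## 2 Main results

Throughout, let
$$
h(\alpha,\varepsilon)=\alpha+\varepsilon+\sqrt{\alpha^2+2\alpha\varepsilon}.
$$
Note that $h(\alpha,0)=2\alpha$ and $h(\alpha,\varepsilon)\le2\alpha+2\varepsilon$.

### 2.1 Marginal coverage for an arbitrary stream

**Theorem 1** (Marginal coverage without exchangeability). *There is a universal constant $C$ with the following property. Let $Z_1,\dots,Z_{n+1}$ have any joint distribution, let $\alpha\in(0,1)$, and put $\varepsilon=\varepsilon([n])$. For any score functions with the given lags,*
$$
\mathbb P(Z_{n+1}\in\mathcal C_n)\ \ge\ 1-2\alpha-C\varepsilon \tag{2}
$$
*and*
$$
\mathbb P(Z_{n+1}\in\mathcal C_n)\ \ge\ 1-h(\alpha,\varepsilon)-4\sqrt{\frac{\varepsilon}{\alpha(n+1)}}. \tag{3}
$$

For exchangeable data, each bound reduces to (1). Bound (2) shows that the loss is linear in $\varepsilon$, uniformly in $n$ and $\alpha$. Our proof gives $C=2^{15}$, which we have not optimized, so (3) is the bound to use numerically.

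For intuition, we outline a special case. Suppose that $Z_{n+1}\sim P$ is independent of the training data. Suppose also that the law of each $Z_i$ given its past is almost surely within total variation distance $\varepsilon$ of $P$. Given the training data, the probability that $s_i(Z_{n+1})>s_i(Z_i)$ is then at most $U_i+\varepsilon$, for i.i.d. uniform variables $U_i$. Keeping the $k$ comparisons with the smallest $U_i$ gives
$$
\mathbb E(k-N_{[n]})_+\le\frac{k(k+1)}{2(n+1)}+k\varepsilon .
$$
This is the argument behind the drift bound of CLB, and Markov's inequality with the best $k$ leads to $h$.

Two things go wrong in general. First, the test point depends on the training data, so the comparisons must be selected online. Second, only the mean error is controlled, so errors may concentrate on the very steps that an online rule is about to select. Theorem 2 below overcomes both problems.

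The function $h$ cannot be improved at any point.

**Proposition 1** (Tightness). *Fix $\alpha\in(0,1)$ and $\varepsilon\in[0,1]$, and take $\mathcal Z=[0,1)^2$ and lag 1. The supremum of $\mathbb P(Z_{n+1}\notin\mathcal C_n)$, over all scores and all laws with $\varepsilon([n])\le\varepsilon$, converges to $\min\{1,h(\alpha,\varepsilon)\}$ as $n\to\infty$.*

### 2.2 Proof of Theorem 1 via approximate convex ordering

A variable $p\in[0,1]$ is a p\*-value if $\mathbb E(t-p)_+\le t^2/2$ for all $t\ge0$. Equivalently, it lies below the uniform law in decreasing convex order (Wang, 2024). CLB show that $p_{[n]}$ is a p\*-value under exchangeability. We show that this property is stable.

**Theorem 2** (Approximate convex ordering). *Let $I\subseteq[n]$, $M=|I|+1$ and $\varepsilon=\varepsilon(I)$. Then $p=p_I$ satisfies*
$$
\mathbb E(t-p)_+\le\frac{t^2}2+\min\Big\{2^{14}\,t\varepsilon,\ \ t\varepsilon+\sqrt{8t\varepsilon/M}\Big\}\qquad\text{for all }t\ge0. \tag{4}
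$$

The proof is in Appendix A. The next lemma turns (4) into a tail bound.

**Lemma 1.** *If a random variable $p$ satisfies (4) for some $\varepsilon\ge0$ and $M>0$, then for every $\alpha>0$,*
$$
\mathbb P(p\le\alpha)\le\min\Big\{2\alpha+2^{15}\varepsilon,\ \ h(\alpha,\varepsilon)+4\sqrt{\varepsilon/(\alpha M)}\Big\}.
$$

**Proof of Theorem 1.** Apply Theorem 2 with $I=[n]$, and then Lemma 1. ∎

**Proof of Lemma 1.** For $t>\alpha$ we have $\mathbb P(p\le\alpha)\le\mathbb E(t-p)_+/(t-\alpha)$. Taking $t=2\alpha$ gives the first bound.

For the second, take $t=\alpha+\sqrt{\alpha^2+2\alpha\varepsilon}\ge2\alpha$. Then $t^2/2=\alpha(t+\varepsilon)$, so
$$
t^2/2+t\varepsilon=(t+\varepsilon)(t-\alpha)=h(\alpha,\varepsilon)(t-\alpha).
$$
Finally, $\sqrt t/(t-\alpha)$ is decreasing in $t>\alpha$, so it is at most $\sqrt{2/\alpha}$. ∎

## 3 Coverage guarantees for time series

### 3.1 Results under mixing and drift

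Fix any reference distribution $P$ on $\mathcal Z$, and define
$$
\psi_i(\ell)=\mathbb E\,d_{\rm TV}\big(\mathrm{Law}(Z_i\mid Z_{\le i-\ell}),\,P\big).
$$
This coefficient measures dependence and drift together. It involves only one future observation.

**Theorem 3** (Coverage under temporal dependence). *For any stream, any scores with lags $(d_i)$, and any $\tau\in[n]$, put*
$$
\alpha_\tau=\alpha+\frac{\tau-1}{n+1},\qquad \varepsilon_\tau=\psi_{n+1}(\tau)+\frac1{n+1}\sum_{i=1}^n\psi_i(d_i\wedge\tau).
$$
*Then, with $C$ as in Theorem 1,*
$$
\mathbb P(Z_{n+1}\notin\mathcal C_n)\le\min\bigg\{2\alpha_\tau+C\varepsilon_\tau,\ \ h(\alpha_\tau,\varepsilon_\tau)+4\sqrt{\frac{\tau\varepsilon_\tau}{\alpha(n+1)}}\bigg\}.
$$

Now let $(Z_i)_{i\in\mathbb Z}$ be stationary with marginal $P$. Let $\beta(\ell)$ be the total variation distance between the joint law of $\big((Z_j)_{j\le0},(Z_j)_{j\ge\ell}\big)$ and the product of its two marginals. The stream is *$\beta$-mixing* if $\beta(\ell)\to0$, and *$d$-dependent* if $\beta(d+1)=0$. Since $\psi_i(\ell)\le\beta(\ell)$, scores with lag $d$ satisfy
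$$
\mathbb P(Z_{n+1}\in\mathcal C_n)\ge1-2\alpha-\min_{1\le\tau\le d\wedge n}\Big\{\frac{2(\tau-1)}{n+1}+2C\beta(\tau)\Big\}. \tag{5}
$$

For comparison, Barber and Pananjady (2025, Corollary 1) treat one pretrained, memoryless score. In our indexing, they bound its loss relative to $1-\alpha$ by $\min_\tau\{\frac{\tau-1}{n+1}+2\beta(\tau)\}$. Once $d$ exceeds the optimal $\tau$, the dependence term in (5) matches theirs up to a universal constant, although our score may change arbitrarily at every step.

Theorem 3 has two further consequences for stationary streams.

- *Growing lags.* If $d_i\to\infty$, however slowly, asymptotic coverage is at least $1-2\alpha$ on every $\beta$-mixing stream. Indeed, $\limsup_n\varepsilon_\tau\le2\beta(\tau)$ for each fixed $\tau$.
- *Minibatches.* If the batch size $B$ divides $n$, then $\varepsilon_B\le\frac2B\sum_{\ell\le B}\beta(\ell)$. For summable $\beta$, the loss is $O(B/n+1/B)$ without any added delay.

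### 3.2 The exact effect of the lag

At a fixed lag, the loss need not vanish as $n$ grows. Its worst case is determined by a single mixing coefficient.

**Theorem 4** (Exact worst case under mixing). *Fix $\alpha\in(0,1)$, $\varepsilon\in[0,1]$ and $d\ge1$. Over all stationary $\beta$-mixing streams with $\beta(d)\le\varepsilon$, and all scores with lag $d$,*
$$
\sup\ \limsup_{n\to\infty}\ \mathbb P(Z_{n+1}\notin\mathcal C_n)=\min\{1,h(\alpha,\varepsilon)\}.
$$
*The supremum is unchanged if we allow only $d$-dependent streams on $[0,1)^2$. If $h(\alpha,\varepsilon)>1$, then coverage tends to zero for one such stream and one sequence of scores.*

Thus rolling-CP with lag 1 can lose all coverage on a 1-dependent stream. By (5), lag 2 restores coverage $1-2\alpha-2/(n+1)$ on every stationary 1-dependent stream.

The failure of (1) is not confined to specially constructed streams.

**Theorem 5** (Characterization of validity). *Let $(Z_i)_{i\in\mathbb Z}$ be stationary and ergodic, with a nonatomic marginal. Fix $\alpha\in(0,1/2)$ and $d\ge1$. The following are equivalent:*

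1. *$\liminf_n\mathbb P(Z_{n+1}\in\mathcal C_n)\ge1-2\alpha$ for every sequence of scores with lag $d$;*
2. *$Z_0$ is independent of $(Z_j)_{j\le-d}$.*

*In particular, for $d=1$ the first statement holds if and only if the stream is i.i.d.*

## 4 Discussion

The guarantee for rolling-CP degrades linearly with a per-observation distance from exchangeability, whatever the training procedure. For mixing time series, the asymptotic worst case depends only on the dependence remaining at the lag between training and calibration. The user can reduce it by delaying or batching updates.

Some questions remain. We do not know whether the square-root term in (3) can be deleted. If it can, then (2) holds with $C=2$, as in the bound of CLB for independent data, and Proposition 1 shows that no smaller constant is possible. Our lower bounds use adversarial scores, so particular algorithms may do much better. Finally, our guarantees are marginal, and training-conditional versions for dependent streams would be of interest.

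## A Proofs for Section 2

### A.1 Proof of Theorem 2

Let $m=|I|$ and $N=N_I$. If $m=0$, then $p_I=1$ and (4) is immediate, so assume $m\ge1$. By continuity, it suffices to fix a causal coupling and prove (4) with $\varepsilon$ equal to its cost. Write
$$
\gamma=\mathbb P(Z_{n+1}\ne W_{m+1}),\qquad D=\sum_{l=1}^m\mathbb P(Z_{i_l}\ne W_l),\qquad \varepsilon=\gamma+\frac D{m+1}.
$$
We will show that for every $k\in[m]$,
$$
\mathbb E(k-N)_+\le\frac{k(k+1)}{2(m+1)}+k\varepsilon+\sqrt{8k\varepsilon}, \tag{6}
$$
$$
\mathbb E(k-N)_+\le\frac{k(k+1)}{2(m+1)}+\frac{k+1}{4(m+1)}+2^{14}(k+1)\varepsilon. \tag{7}
$$
Both are trivial for $k=0$.

**Step 1: a single comparison.** Let $\xi_1,\dots,\xi_m$ be uniform variables, independent of each other and of everything else. Let $\mathcal H_l$ be generated by $\mathcal G_l$, by $\xi_1,\dots,\xi_l$, and by the multiset $\{W_1,\dots,W_{m+1}\}$. Put $J_l=m+2-l$.

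Since $W_1,\dots,W_{l-1}$ are $\mathcal G_{l-1}$-measurable, $\mathcal H_{l-1}$ adds to $\mathcal G_{l-1}$ only independent noise and the multiset $\{W_l,\dots,W_{m+1}\}$, which has $J_l$ elements. By conditional exchangeability, given $\mathcal H_{l-1}$, each of $W_l,\dots,W_{m+1}$ is a uniform draw from this multiset. This also holds, trivially, for $l=m+1$.

Define
$$
A_l=\{s_{i_l}(W_{m+1})>s_{i_l}(Z_{i_l})\},\qquad R_l=\#\{v>l:\ s_{i_l}(W_v)>s_{i_l}(Z_{i_l})\},
$$
and let $\delta_l=\mathbb P(Z_{i_l}\ne W_l\mid\mathcal H_{l-1})$, so that $\sum_l\mathbb E\delta_l=D$. The variable $R_l$ is $\mathcal H_l$-measurable, and
$$
\pi_l:=\mathbb P(A_l\mid\mathcal H_l)=\frac{R_l}{J_l-1}.
$$

Let $F_l$ be the distribution function of $R_l$ given $\mathcal H_{l-1}$, and note that the function $s_{i_l}$ is determined by $\mathcal H_{l-1}$. For $r\in[J_l]$, at least $r$ elements of the multiset have at most $r-1$ elements scoring strictly above them. If $W_l$ is one of these and $Z_{i_l}=W_l$, then $R_l\le r-1$. Hence
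$$
F_l(r-1)\ge r/J_l-\delta_l\quad(r\in[J_l]),\qquad F_l(J_l-1)=1.
$$
Taking $r=\lceil J_l(u+\delta_l)\rceil$ shows that $F_l^{-1}(u)\le\lfloor J_l(u+\delta_l)\rfloor$ for $u\in(0,1)$.

Set $U_l=F_l(R_l-1)+\xi_l\big(F_l(R_l)-F_l(R_l-1)\big)$, which is $\mathcal H_l$-measurable. This is the distributional transform (Rüschendorf, 2009): given $\mathcal H_{l-1}$, $U_l$ is uniform and $R_l=F_l^{-1}(U_l)$ almost surely. In particular, the $U_l$ are i.i.d., and
$$
\pi_l\le\frac{\lfloor J_l(U_l+\delta_l)\rfloor}{J_l-1}\le2(U_l+\delta_l). \tag{8}
$$
For an integer $b\ge0$ and a real $c$, we have $\int_0^b\lfloor x+c\rfloor\,dx=b(b-1)/2+bc$. So for any $\mathcal H_{l-1}$-measurable $b\in\{0,\dots,J_l\}$,
$$
\mathbb E\big[\pi_l\mathbf 1\{U_l\le b/J_l\}\mid\mathcal H_{l-1}\big]\le\frac{b(b-1)}{2J_l(J_l-1)}+\frac{b\,\delta_l}{J_l-1}. \tag{9}
$$

**Step 2: selecting comparisons.** Let $a_l\in[0,1]$ be any $\mathcal H_l$-measurable weights, $l\in[m]$. On the event $Z_{n+1}=W_{m+1}$, we have $N\ge\sum_la_l(1-\mathbf 1_{A_l})$. Therefore
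$$
\mathbb E(k-N)_+\le k\gamma+\mathbb E\Big(k-\sum_{l=1}^ma_l\Big)_++\sum_{l=1}^m\mathbb E[a_l\pi_l]. \tag{10}
$$

Our weights come from an urn. Given $K\in[m+1]$, set $\rho=K/(m+1)$ and $b_1=K$. For $l\in[m]$, set
$$
\theta_l=b_l/J_l,\qquad B_l=\mathbf 1\{U_l\le\theta_l\},\qquad b_{l+1}=b_l-B_l,
$$
and let $B_{m+1}=b_{m+1}$. Call slot $l$ *marked* if $B_l=1$. This is sequential sampling without replacement, so the marked slots form a uniformly random $K$-subset of $[m+1]$. The variable $b_l$ is $\mathcal H_{l-1}$-measurable and counts the marks in the last $J_l$ slots. It follows that $\mathbb E\theta_l=\rho$ and
$$
\sum_{l=1}^m\mathbb E\frac{b_l(b_l-1)}{2J_l(J_l-1)}=m\cdot\frac{K(K-1)}{2(m+1)m}=\frac{K(K-1)}{2(m+1)}. \tag{11}
$$
We need one more property of the urn, which is proved in Appendix C.

**Lemma 2.** *For every $\eta>0$, $\ \sum_{l=1}^m\mathbb E(\theta_l-\rho-\eta)_+\le\rho/(2\eta)$.*

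**Step 3: proof of (6).** Take $K=k$ and $a_l=B_l$. Then $k-\sum_{l\le m}a_l=B_{m+1}$, which has mean $k/(m+1)$. By (9)–(11),
$$
\mathbb E(k-N)_+\le k\gamma+\frac{k(k+1)}{2(m+1)}+\sum_{l=1}^m\mathbb E[\theta_l\delta_l]+\sum_{l=1}^m\frac{\mathbb E[\theta_l\delta_l]}{J_l-1}.
$$
Since $\delta_l\in[0,1]$, we have $\theta_l\delta_l\le(\rho+\eta)\delta_l+(\theta_l-\rho-\eta)_+$. Lemma 2, optimized over $\eta$, therefore bounds the first sum by $\rho D+\sqrt{2\rho D}$.

Since $\theta_l,\delta_l\in[0,1]$, Cauchy–Schwarz gives $\mathbb E[\theta_l\delta_l]\le\sqrt{\rho\,\mathbb E\delta_l}$. A second application, with $\sum_{j\ge1}j^{-2}\le2$, bounds the second sum by $\sqrt{2\rho D}$. As $k\gamma+\rho D=k\varepsilon$, this proves (6).

**Step 4: proof of (7).** The square root in (6) arises because the urn can fall behind, making $\theta_l$ much larger than $\rho$. When this happens, we now switch to a rule that catches up using fractional weights, while keeping the expected weight per step of order $\rho$.

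Take $K=k+1$, $\Lambda=2^{11}$ and $\mu=2\Lambda\rho$. If $\mu>1/2$, set $\sigma=\infty$. Otherwise let
$$
\sigma=\min\{l\in[m]:\ b_l\ge2,\ \theta_l>\Lambda\rho\},\qquad\min\varnothing=\infty.
$$
Note that $\{\sigma\le l\}\in\mathcal H_{l-1}$.

*Before the switch.* For $l<\sigma$, take $a_l=B_l\mathbf 1\{b_l\ge2\}$. For exchangeable data without ties, this is the selection rule of CLB. If $\sigma=\infty$, it selects every mark but the last, so the weights sum to $k$. Whenever $l<\sigma$ and $b_l\ge2$, we have $b_l/(J_l-1)\le2\theta_l\le4\mu$. So (9) gives, on $\{l<\sigma\}$,
$$
\mathbb E[a_l\pi_l\mid\mathcal H_{l-1}]\le\frac{b_l(b_l-1)}{2J_l(J_l-1)}+4\mu\delta_l. \tag{12}
$$

*After the switch.* Suppose $\sigma<\infty$. There are $J_\sigma-1$ steps left, and the weight still needed is $r=b_\sigma-1\ge1$. We have $\sigma\ge2$ because $\theta_1=\rho$. Minimality of $\sigma$ gives $b_\sigma\le b_{\sigma-1}\le\Lambda\rho(J_\sigma+1)$. As $2\Lambda\rho\le1$, it follows that $r\le\Lambda\rho(J_\sigma-1)$. Hence
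$$
x_\sigma:=\mu(J_\sigma-1)-r\ge r\ge1.
$$
For $l=\sigma,\dots,m$, define
$$
\lambda_l=\min\{1,\max\{x_l,2\mu\}\},\qquad a_l=\lambda_l\mathbf 1\{U_l\le2\mu/\lambda_l\},\qquad x_{l+1}=x_l-\mu+a_l.
$$
Here $2\mu\le\lambda_l\le1$. We claim that $x_l\ge\mu$ throughout, and that $1/x_l$ is a supermartingale from time $\sigma$ on.

If $\mu\le x_l\le2\mu$, then $a_l=2\mu$ and $x_{l+1}=x_l+\mu$, so both claims hold at this step. If $x_l>2\mu$, then $x_{l+1}>\mu$ and $\lambda_l\le x_l$, and so
$$
\mathbb E\Big[\frac1{x_{l+1}}\,\Big|\,\mathcal H_{l-1}\Big]=\frac1{x_l-\mu}\Big(1-\frac{2\mu}{x_l-\mu+\lambda_l}\Big)\le\frac1{x_l-\mu}\Big(1-\frac\mu{x_l}\Big)=\frac1{x_l}.
$$
This proves the claim.

Since $\sum_{l=\sigma}^ma_l-r=x_{m+1}>0$, the total weight is at least $k$. Thus the middle term in (10) vanishes, whether or not we switch. Also $1/\lambda_l\le1+1/x_l$, so $1/\lambda_l$ has conditional mean at most 2 given the history at the switch. By (8), on $\{l\ge\sigma\}$,
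$$
\mathbb E[a_l\pi_l\mid\mathcal H_{l-1}]\le2\lambda_l\int_0^{2\mu/\lambda_l}(u+\delta_l)\,du=\frac{4\mu^2}{\lambda_l}+4\mu\delta_l .
$$
Combining this with (10)–(12),
$$
\mathbb E(k-N)_+\le\frac{k(k+1)}{2(m+1)}+k\gamma+4\mu D+8\mu^2\,\mathbb E\big[J_\sigma\mathbf 1\{\sigma<\infty\}\big]. \tag{13}
$$

*The cost of switching.* Suppose $\sigma<\infty$ and $b_\sigma=b\ge2$. Then $J_\sigma<b/(\Lambda\rho)$, so the last $L=\min\{\lfloor b/(\Lambda\rho)\rfloor,m+1\}$ slots contain at least $b$ marks. Any $b$ given slots are all marked with probability at most $\rho^b$. This event therefore has probability at most
$$
\binom Lb\rho^b\le\frac{(b/\Lambda)^b}{b!}\le(e/\Lambda)^b.
$$
Hence
$$
\mathbb E\big[J_\sigma\mathbf 1\{\sigma<\infty\}\big]\le\frac1{\Lambda\rho}\sum_{b\ge2}b\,(e/\Lambda)^b\le\frac{16}{\Lambda^3\rho}.
$$
The last term of (13) is thus at most $512\rho/\Lambda=\rho/4$. Finally, $k\gamma+4\mu D\le8\Lambda(k+1)\varepsilon$. This proves (7).

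**Step 5: from integers to real $t$.** For $t\le1/(m+1)$, the left side of (4) is zero.

For $1/(m+1)<t\le1$, put $x=t(m+1)-1\in(0,m]$. Let $\kappa\in\{\lfloor x\rfloor,\lceil x\rceil\}$ have mean $x$ and be independent of $N$. Since $N$ is an integer,
$$
(m+1)\,\mathbb E(t-p_I)_+=\mathbb E(x-N)_+=\mathbb E(\kappa-N)_+.
$$
Moreover, $\mathrm{Var}(\kappa)\le1/4$ implies $\mathbb E[\kappa(\kappa+1)+(\kappa+1)/2]\le(x+1)^2$. Averaging (6) and (7) over $k=\kappa$, with Jensen's inequality for the square root, gives (4).

For $t\ge1$, the left side of (4) has slope 1 and the right side has slope at least 1. This completes the proof. ∎

### A.2 Proof of Proposition 1

The upper bound follows from (3). For the lower bound we give a construction for a general lag $d$, since we use it again for Theorem 4.

Fix $q\in(0,1]$ with $\varepsilon\le q<h(\alpha,\varepsilon)$. Such $q$ can be taken arbitrarily close to $\min\{1,h(\alpha,\varepsilon)\}$. The equation $(q-\varepsilon)^2=2\alpha q$ has larger root $h(\alpha,\varepsilon)$, and its smaller root is less than $\varepsilon$, or zero when $\varepsilon=0$. Therefore
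$$
\frac{(q-\varepsilon)^2}{2q}<\alpha. \tag{14}
$$

Let $(V_i,T_i)_{i\in\mathbb Z}$ be i.i.d. uniform on $[0,1)^2$. Define
$$
X_i'=\begin{cases}(qT_{i-d}+V_i)\bmod q,&V_i<q,\\ V_i,&V_i\ge q,\end{cases}\qquad X_i=\begin{cases}qT_{i-d},&q-\varepsilon\le V_i<q,\\ X_i',&\text{otherwise},\end{cases}
$$
and put $Z_i=(X_i,T_i)$ and $W_i=(X_i',T_i)$. Given $(V_j,T_j)_{j<i}$, the point $W_i$ is uniform on $[0,1)^2$. Also $\mathbb P(Z_i\ne W_i)\le\varepsilon$.

Let $s_i\equiv0$ for $i\le d$. For $i>d$, let
$$
s_i(x,t)=\begin{cases}(x-qT_{i-d})\bmod q,&x<q,\\-1,&x\ge q.\end{cases}
$$
These scores have lag $d$. The value $s_i(Z_i)$ equals $V_i$ if $V_i<q-\varepsilon$, and is at most 0 otherwise.

The pairs $(V_i,T_{i-d})$, for $d<i\le n$, are i.i.d. and independent of $Z_{n+1}$. Condition on a value of $Z_{n+1}$ with $X_{n+1}<q$. Then $s_i(Z_{n+1})$ is uniform on $[0,q)$ and independent of $V_i$. So the indicators $\mathbf 1\{s_i(Z_i)\ge s_i(Z_{n+1})\}$, for $d<i\le n$, are i.i.d. with mean
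$$
\int_0^{q-\varepsilon}\frac vq\,dv=\frac{(q-\varepsilon)^2}{2q}.
$$
Since $\mathbb P(X_{n+1}<q)=q$, the law of large numbers and (14) give
$$
\liminf_{n\to\infty}\mathbb P(Z_{n+1}\notin\mathcal C_n)\ge q. \tag{15}
$$

Now take $d=1$, and use $W_{n+1}$ as the test point in place of $Z_{n+1}$. The derivation of (15) is unchanged. The variables $W_1,\dots,W_{n+1}$, with $\mathcal G_l=\sigma((V_j,T_j):j\le l)$, form a causal coupling of cost at most $\varepsilon$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3

Split $[n+1-\tau]$ into its residue classes $I_1,\dots,I_\tau$ modulo $\tau$, some of which may be empty. We first construct a causal coupling for each class.

Fix a class $I=\{i_1<\dots<i_m\}$. Put $t_l=i_l-(d_{i_l}\wedge\tau)$ for $l\in[m]$, and put $i_{m+1}=n+1$ and $t_{m+1}=n+1-\tau$. Then $t_l<i_l\le t_{l+1}$ for $l\in[m]$.

Let $\zeta_1,\dots,\zeta_{m+1}$ be i.i.d. uniform variables, independent of the stream. Conditionally on $Z_{\le t_l}$, couple $Z_{i_l}$ maximally with a draw from $P$. As in Berbee's lemma, this can be done measurably on a standard Borel space. We obtain a function $W_l$ of $(Z_{\le t_l},Z_{i_l},\zeta_l)$ that has law $P$, is independent of $Z_{\le t_l}$, and satisfies
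$$
\mathbb P(Z_{i_l}\ne W_l)=\psi_{i_l}(i_l-t_l).
$$

Set $\mathcal G_{l-1}=\sigma(Z_{\le t_l},\zeta_1,\dots,\zeta_{l-1})$ for $l\in[m+1]$. Condition 1 of Definition 1 holds because $i_l-d_{i_l}\le t_l$ and $i_l\le t_{l+1}$. Each $W_l$ is independent of $\mathcal G_{l-1}$, which contains the earlier $W$'s. By successive conditioning, $W_l,\dots,W_{m+1}$ are i.i.d. with law $P$ given $\mathcal G_{l-1}$, so condition 2 holds too.

The weights $w_r=(|I_r|+1)/(n+1)$ sum to one, and the couplings above show that $\sum_rw_r\varepsilon(I_r)\le\varepsilon_\tau$. By Cauchy–Schwarz,
$$
\sum_{r=1}^\tau w_r\sqrt{\frac{\varepsilon(I_r)}{|I_r|+1}}=\sum_{r=1}^\tau\sqrt{\frac{w_r\varepsilon(I_r)}{n+1}}\le\sqrt{\frac{\tau\varepsilon_\tau}{n+1}}.
$$
By convexity and Theorem 2, the average $\bar p=\sum_rw_rp_{I_r}$ satisfies (4) with $\varepsilon=\varepsilon_\tau$ and $M=(n+1)/\tau$. Finally,
$$
\bar p=\frac{\tau+\sum_rN_{I_r}}{n+1}\le p_{[n]}+\frac{\tau-1}{n+1}.
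$$
So miscoverage implies $\bar p\le\alpha_\tau$. Lemma 1, with $\alpha_\tau\ge\alpha$, completes the proof. ∎

### B.2 Proof of Theorem 4

For the upper bound, apply Theorem 3 with $\tau=\lceil\sqrt n\,\rceil$. For large $n$ we have $\varepsilon_\tau\le\beta(\tau)+\beta(d)\le\varepsilon+o(1)$. Also $\alpha_\tau\to\alpha$, and the square-root term tends to zero.

For the lower bound, use the stream $(Z_i)$ and the scores of Appendix A.2. Since $Z_i$ is a fixed function of $(V_i,T_i,T_{i-d})$, the stream is stationary and $d$-dependent. By (15), it remains to check that $\beta(d)\le\varepsilon$.

The future $(Z_j)_{j\ge d}$ involves $(V_j,T_j)_{j\le0}$ only through $X_d$. The variable $X_d$ is uniform, because given any $V_d<q$ it is uniform on $[0,q)$. It is a function of $(T_0,V_d)$, and these two variables appear nowhere else in the future. Replacing $X_d$ by $X_d'$ therefore preserves the law of the future, and makes it independent of the past. The replacement changes anything with probability at most $\varepsilon$, so $\beta(d)\le\varepsilon$.

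If $h(\alpha,\varepsilon)>1$, we may take $q=1$ in (15), and coverage tends to zero. ∎

### B.3 Proof of Theorem 5

Let $P$ be the marginal law. If statement 2 holds, then $\psi_i(d)=0$ for all $i$. Theorem 3 with $\tau=d$ gives coverage at least $1-2\alpha-2(d-1)/(n+1)$ for $n\ge d$.

Suppose statement 2 fails. Then there are $L\ge d$ and a measurable set $S$ such that, with $E_i=\{(Z_{i-L},\dots,Z_{i-d})\in S\}$, the function
$$
f(z)=\mathbb P(E_0\mid Z_0=z)
$$
is not $P$-almost surely constant. Let $Q$ be the quantile function of $f(Z_0)$. Since $P$ is nonatomic, there is a measurable $u:\mathcal Z\to[0,1]$ such that $u(Z_0)$ is uniform and $f=Q\circ u$ almost surely.

The function
$$
g(a)=\int_0^a\big(Q(1-v)-Q(v)\big)\,dv
$$
is positive and nondecreasing on $(0,1/2)$. We can therefore fix $a\in(\alpha,1/2)$ with $a-g(a)/4<\alpha$. Define two disjoint cells of mass $a$,
$$
\Gamma_1=\{u>1-a\},\qquad\Gamma_2=\{u<a\}.
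$$
Let $y_1=\mathbb P(E_0^c,\,Z_0\in\Gamma_1)$ and $y_2=\mathbb P(E_0,\,Z_0\in\Gamma_2)$. Then $y_1,y_2\in[0,a]$ and $y_1+y_2=a-g(a)$.

We first construct random scores. Take i.i.d. labels $c_i\in\{0,1,2\}$ with respective probabilities
$$
\frac12,\qquad w_1=\frac14+\frac{y_2-y_1}{4a},\qquad w_2=\frac14+\frac{y_1-y_2}{4a}.
$$
Take also i.i.d. uniform signs $\omega_i$. The labels, the signs and the stream are mutually independent.

If $c_i\in\{1,2\}$, call $\Gamma_{c_i}$ the *upper cell* at time $i$. If $c_i=0$, the upper cell is $\Gamma_2$ on $E_i$ and $\Gamma_1$ on $E_i^c$. Set $s_i\equiv0$ for $i\le L$. For $i>L$, set
$$
s_i(z)=\begin{cases}5+\omega_iu(z),&z\text{ in the upper cell},\\2+\omega_iu(z),&z\text{ in the other cell},\\0,&z\notin\Gamma_1\cup\Gamma_2.\end{cases}
$$
These scores have lag $d$. Reversing the order within a cell is borrowed from the tightness example of CLB.

Let $z\in\Gamma_1$ and $i>L$. The event $s_i(Z_i)\ge s_i(z)$ occurs in two disjoint ways:

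- $Z_i\in\Gamma_2$, and $\Gamma_2$ is the upper cell. This has probability $y_2/2+w_2a$.
- $Z_i\in\Gamma_1$, and $\omega_iu(Z_i)\ge\omega_iu(z)$. This has probability $a/2$.

The total is $(y_1+y_2)/4+3a/4=a-g(a)/4$. The same calculation gives the same total for $z\in\Gamma_2$.

The process $(Z_i,c_i,\omega_i)$ is stationary and ergodic, being the product of an ergodic process and an i.i.d. one. Apply the ergodic theorem to events of the first kind, and the Glivenko–Cantelli theorem for ergodic sequences to events of the second kind. Almost surely,
$$
\sup_{z\in\Gamma_1\cup\Gamma_2}\bigg|\frac1n\sum_{i=1}^n\mathbf 1\{s_i(Z_i)\ge s_i(z)\}-\Big(a-\frac{g(a)}4\Big)\bigg|\longrightarrow0.
$$
By Fubini's theorem, we may fix a deterministic sequence $(c_i,\omega_i)$ for which this still holds almost surely. Since $a-g(a)/4<\alpha$, the set $\mathcal C_n$ is then almost surely disjoint from $\Gamma_1\cup\Gamma_2$ for all large $n$. Hence
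$$
\limsup_{n\to\infty}\mathbb P(Z_{n+1}\in\mathcal C_n)\le1-2a<1-2\alpha,
$$
and statement 1 fails. ∎

## C Proof of Lemma 2

Let $(Y_j)_{j\ge0}$ be a random walk with $Y_0=0$ and i.i.d. increments distributed as $\mathrm{Bernoulli}(\rho)-\rho-\eta$. We use three classical facts.

1. A continuous convex function of a sum drawn without replacement has mean no larger than for the corresponding sum drawn with replacement (Hoeffding, 1963, Theorem 4).
2. For a random walk with integrable i.i.d. increments, $\sum_{j=1}^J\mathbb E(Y_j)_+/j=\mathbb E\max_{0\le j\le J}Y_j$ (Kac, 1954).
3. If the increments have mean $-\eta<0$ and variance $v$, then $\mathbb E\sup_{j\ge0}Y_j\le v/(2\eta)$ (Kingman, 1962).

The count $b_l$ is hypergeometric, with $J_l$ draws and marked fraction $\rho$. So the first fact gives $\mathbb E(\theta_l-\rho-\eta)_+\le\mathbb E(Y_{J_l})_+/J_l$. The $J_l$ are distinct elements of $[m+1]$, so the other two facts give
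$$
\sum_{l=1}^m\mathbb E(\theta_l-\rho-\eta)_+\le\mathbb E\max_{0\le j\le m+1}Y_j\le\frac{\rho(1-\rho)}{2\eta}\le\frac{\rho}{2\eta}.\qquad∎
$$
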